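# From Sampling Programs to Belief Networks and Boltzmann Machines of Optimal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep belief networks and deep Boltzmann machines with $n$ binary units per layer can approximate every distribution on $\{0,1\}^n$. Counting parameters shows that this takes at least about $2^n/n^2$ layers, while the best known constructions use about $2^n/(2n)$. We close this gap, including the leading constant. For every width $w\ge n$, the least depth of a universal sigmoid belief network, deep belief network or deep Boltzmann machine is
$$\Big(1+O\big(\tfrac{\log w}{w}\big)\Big)\frac{2^n}{w^2}+O(1).$$
Within the same bound, every strictly positive distribution is represented exactly. The proof uses sampling programs, in which each step corresponds to one layer and almost every step specifies about $w^2$ probabilities. We also determine the cost of a given accuracy. For the two directed models of width $n$, total variation error $\varepsilon$ requires depth $\Theta\big(2^n n^{-2}\min\{1,\log(1/\varepsilon)/n\}\big)$.

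## 1 INTRODUCTION

The size that a generative model needs in order to express every distribution is usually bounded from below by counting parameters, and from above by an explicit construction. For deep networks of stochastic binary units, these bounds have remained far apart. We show that the lower bound is asymptotically correct for three classical architectures: sigmoid belief networks (Neal, 1992), deep belief networks (Hinton et al., 2006) and deep Boltzmann machines (Salakhutdinov and Hinton, 2009).

**Narrow networks are universal.** Sutskever and Hinton (2008) showed that belief networks of width $n+1$ and depth about $3\cdot2^n$ approximate every distribution on $\{0,1\}^n$. Le Roux and Bengio (2010) reduced the width to $n$ and the depth to about $2^n/n$. Montúfar and Ay (2011) gained another factor of two, and Montúfar (2015) obtained the same depth for deep Boltzmann machines.

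**Parameter counting** gives a much smaller number. A layer of width $n$ has about $n^2$ parameters and the probability simplex has dimension $2^n-1$, so about $2^n/n^2$ layers are necessary. The known universal networks therefore have about $n/2$ times as many parameters as the count requires. Montúfar and Ay (2011) left open whether their size can be reduced. To our knowledge, the gap has not been narrowed since.

**The parameter count is tight.** We prove that the least universal depth at width $n$ is $(1+o(1))2^n/n^2$ for all three architectures (Theorem 7). More generally, $(1+o(1))2^n$ parameters suffice at every width $w$ with $n\le w=o(2^{n/2})$.

The construction rests on two observations. First, a layer can send about $w$ selected states to unrelated product distributions while leaving all other states unchanged. Second, the position of the first one in a sample from a product distribution can have any prescribed law. One layer can thus store about $w^2$ probabilities. The resulting samples have to be decoded, but we can postpone this and decode the output of about $w$ such layers at once.

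We then ask what changes if a fixed error is tolerated. For the directed models, the optimal depth drops by another factor of order $n$, to $\Theta(2^n/n^3)$. It grows in proportion to $\log(1/\varepsilon)$ until it reaches the order needed for exact representation (Section 7).

## 2 RELATED WORK

**Deep Belief Networks.** The constructions above use probability sharing, in which a layer moves mass out of a few states and copies all others. This idea is due to Sutskever and Hinton (2008), and we use it as well. Le Roux and Bengio (2010) and Montúfar and Ay (2011) share mass along about $n$ and $2n$ Gray codes in parallel. Their sharpest bounds are stated for special values of $n$. Montúfar (2014) treats non-binary units and positive error tolerance, with depth still of order $2^n/n$ at constant error. Merkh and Montúfar (2019) consider conditional distributions.

**Boltzmann Machines.** In an undirected network, later layers change the transition probabilities of earlier ones. Montúfar (2015) showed that this feedback can be compensated by choosing the layers in reverse order. We adapt his argument to layers whose output is only partly controlled. For a single hidden layer, which we do not study, see Le Roux and Bengio (2008), Montúfar and Rauh (2017) and the review by Montúfar (2018).

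**Threshold Circuits.** Using a weight matrix as a table addressed by a one-hot vector is a standard technique in circuit synthesis and memorization, as is storing many bits in one weight (Nechiporuk, 1964; Lupanov, 1973; Maass, 1994). These results concern deterministic functions. Here we have to store real probabilities, possibly with no units beyond those that hold the sample. Encoding a categorical variable by the first success among independent coins is known as stick breaking (see, for example, Linderman et al., 2015). Our lower bound at fixed accuracy counts sign patterns, following Warren (1968) and Goldberg and Jerrum (1995).

## 3 BACKGROUND AND NOTATION

We write $[m]=\{0,\dots,m-1\}$ and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. Logarithms are to base two, and all implied constants are absolute. Throughout, $w\ge n\ge2$.

### 3.1 Three Layered Models

A network of depth $L$ and width $w$ has hidden layers $X^0,\dots,X^{L-1}\in\{0,1\}^w$ and a visible layer $X^L\in\{0,1\}^n$. Its parameters are a vector $\beta\in\mathbb R^w$ and affine maps $F_1,\dots,F_L$, where $F_t$ takes a state of layer $t-1$ and returns one real number for each unit of layer $t$.

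**Definition 1 (Layered Models).**

- In a *sigmoid belief network* (SBN), the bits of $X^0$ are independent with logits $\beta$. Given the earlier layers, the bits of $X^t$ are independent with logits $F_t(X^{t-1})$.
- In a *deep belief network* (DBN), the law of $(X^0,X^1)$ is proportional to $\exp(\beta\cdot x^0+x^1\cdot F_1(x^0))$. The remaining layers are generated as in an SBN.
- In a *deep Boltzmann machine* (DBM), the joint law is proportional to $\exp\big(\beta\cdot x^0+\sum_{t=1}^Lx^t\cdot F_t(x^{t-1})\big)$.

We call the first two models *directed*. In all three, the layers form a Markov chain with
$$\mathbb P(X^0=y)\propto h_0(y)e^{\beta\cdot y},\qquad \mathbb P(X^t=y\mid X^{t-1}=x)\propto h_t(y)e^{y\cdot F_t(x)}.\tag{1}$$
For the DBM, $h_L\equiv1$ and $h_{t-1}(x)=\sum_yh_t(y)e^{y\cdot F_t(x)}$. For the DBN, $h_t\equiv1$ for $t\ge1$, and $h_0$ is given by the same formula. For the SBN, all $h_t$ equal one. In each case, $h_t$ is positive and is a continuous function of the later maps $F_{t+1},\dots,F_L$ alone.

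### 3.2 Universality and Parameter Counting

**Definition 2 (Universal Depth).** Fix one of the three models. We denote by $L^*(n,w)$ the least depth at which its visible distributions are dense among all distributions on $\{0,1\}^n$. We denote by $L^*_\varepsilon(n,w)$ the least depth at which every distribution is within total variation distance $\varepsilon$ of a visible distribution.

A network has $P=w+(L-1)w(w+1)+n(w+1)\le Lw(w+1)+n$ parameters. Its visible distribution is a rational function of their exponentials. The visible distributions therefore form a semialgebraic set of dimension at most $P$, and its closure has the same dimension (Bochnak et al., 1998, Section 2.8). This gives the standard bound
$$L^*(n,w)\ge\frac{2^n-n-1}{w(w+1)}.\tag{2}$$

## 4 FROM PROGRAMS TO NETWORKS

We first describe a small programming language. We then show that each of its steps costs one layer in any of the three models.

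### 4.1 Sampling Programs

A program acts on a state $x\in\{0,1\}^w$ that starts at $0$. A *register* is an ordered set of bits. A state is *reachable* at a step if it can have positive probability just before that step.

**Definition 3 (Sampling Program).** A sampling program is a finite sequence of steps of two kinds.

1. In a *deterministic step*, each bit receives at most one instruction, either "set to 1 if $\theta(x)>0$" or "clear to 0 if $\theta(x)>0$". The function $\theta$ is affine and may differ between bits. All conditions are evaluated on the old state, and a bit that is not set or cleared keeps its value.

2. A *random step* has a register $R$ and an affine function $\gamma$ that is nonnegative on reachable states. The reachable states with $\gamma(x)=0$ are the *sources*. All other states stay unchanged. At a source $x$, the set $J(x)$ of zero bits of $R$ is overwritten by a random pattern. The *lead* of the pattern is the position of its first one, or $\bot$ if it has none. The step prescribes the law $\pi_x$ of the lead. The bits of $J(x)$ after the lead are *leftovers*, and their law is not prescribed.

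For each random step, there must be affine functions $e_1,\dots,e_r$ such that, at every source, one of them equals 1 and the others equal 0. The index of that function is the *type* of the source, and $(J(x),\pi_x)$ may depend only on the type. The program is *strict* if no random step has two sources of the same type.

The program *generates* $p$ if the first $n$ bits of its final state have law $p$ for every choice of the conditional laws of the leftovers, given the step, the source and the lead.

A typical random step has sources in which $R$ is one-hot, and the functions $e_j$ are the bits of $R$. If $R$ has $m$ bits, the step prescribes $m$ distributions on $m$ outcomes each.

### 4.2 One Layer per Step

**Theorem 4 (Networks Execute Sampling Programs).** *Suppose that a program with $T$ steps on $w$ bits generates $p$. Then $p$ is a limit of visible distributions of SBNs of width $w$ and depth $T+1$, and likewise of DBNs. If the program is strict, the same holds for DBMs.*

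Large weights enforce the deterministic behavior of a step, and finite weights determine the law of the lead. In a DBM, the factor $h_t$ in (1) makes the bits of a layer dependent. However, the equations for the law of the lead are triangular and can be solved for every positive $h_t$. The feedback then affects only the leftovers, on which the output does not depend. The proof is in Appendix B.

## 5 FROM DISTRIBUTIONS TO PROGRAMS

It remains to find short programs. We begin with one spare bit, which marks finished samples, and then remove it.

### 5.1 Sampling with One Spare Bit

**Proposition 5 (Sampling with a Flag).** *Let $u\ge64$ and $1\le k\le u$, and put $m=u-6\lceil\log u\rceil-1$. Consider one flag bit and $u$ work bits, of which $k$ are designated as output bits. Let $q$ be a nonnegative vector on $\{0,1\}^k$ of total mass at most one. There is a strict program with at most*
$$\frac{2^k}{m^2}\Big(1+\frac{40}m\Big)+20\tag{3}$$
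*steps that, with probability $q(v)$, ends with flag 1, output $v$ and all other bits zero. With the remaining probability it ends at $0$.*

The program treats the outputs in blocks of at most $m^3$ strings. Within a block, it writes the index of a string as $a_2m^2+a_1m+a_0$. One random step draws $a_2$, and another draws $a_1$ given $a_2$. Then, for each value of $a_2$, a single random step draws $a_0$ for all values of $a_1$ simultaneously. Decoding the digits and moving the block to its final position take a constant number of further steps. The details are in Appendix C.

### 5.2 Sampling without a Spare Bit

At width $n$, every state may be needed for the final distribution. We therefore let the output bits serve as flags in turn. We first generate the strings that start with 1, using the other half of the cube as workspace. We then generate the strings that start with 01, and so on. The number of remaining strings halves at each stage, while the workspace loses only one bit.

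**Proposition 6 (Short Programs for All Distributions).** *For all $w\ge n$, every distribution on $\{0,1\}^n$ is generated by a strict program on $w$ bits with at most $\big(1+O(\frac{\log w}w)\big)2^n/w^2+O(1)$ steps.*

## 6 OPTIMAL DEPTH

Combining the two previous sections with (2) gives the main result.

**Theorem 7 (The Parameter Count Determines the Universal Depth).** *For SBNs, DBNs and DBMs, and for all $w\ge n\ge2$,*
$$L^*(n,w)=\Big(1+O\big(\tfrac{\log w}{w}\big)\Big)\frac{2^n}{w^2}+O(1).$$
*Moreover, at a depth that satisfies the same estimate, every strictly positive distribution is exactly the visible distribution of a network with finite weights.*

At width $n$, this improves the earlier bounds by a factor of about $n/2$. It also describes the exchange between width and depth: doubling the width asymptotically divides the depth by four, until the depth becomes constant at width of order $2^{n/2}$. Directed and undirected connections are equally efficient throughout this range.

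## 7 DOES A FIXED ACCURACY SAVE LAYERS?

The bound (2) applies only when the error has to be arbitrarily small. At constant error, a distribution can be described by $O(2^n)$ bits, so the relevant question is how many bits one weight can hold. For the directed models of width $n$, the answer is of order $n$.

**Theorem 8 (Optimal Depth at a Given Accuracy).** *For SBNs and DBNs, all $n\ge2$ and all $0<\varepsilon\le1/8$,*
$$L^*_\varepsilon(n,n)=\Theta\Big(\frac{2^n}{n^2}\,\min\Big\{1,\frac{\log(1/\varepsilon)}n\Big\}\Big).$$
*The lower bound also holds for DBMs.*

For the upper bound, we split the cube into groups of about $n/\log(1/\varepsilon)$ strings. Proposition 5 samples the group exactly. The distribution inside each group is rounded to an entry of a common codebook. A weight then stores the binary name of a whole group, and threshold units test whether the current sample belongs to it. Three layers serve order $n^2$ groups in this way. The proof is in Appendix F.

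## 8 DISCUSSION

Narrow stochastic networks can use almost all of their parameters to specify independent probabilities. Earlier constructions move probability mass directly between the states that will hold the output. The saving here comes from sampling in a redundant encoding and sharing the cost of decoding among many layers.

Our results concern representation and say nothing about training. The weights can be very large, and we have not optimized the constants, so the improvement is asymptotic in $n$. We have also not determined the second-order term in Theorem 7. Finally, the programs for Theorem 8 are not strict, and its upper bound remains open for DBMs.

## A Programming Tools

### A.1 Restricting a Step to a Subcube

Let $D$ be a subcube, obtained by fixing some bits. The Hamming distance $d(x,D)$ is affine in $x$. If $\theta$ is affine and $C>\max|\theta|$ on the cube, then
$$\theta(x)-C\,d(x,D)>0\quad\Longleftrightarrow\quad x\in D\text{ and }\theta(x)>0.$$
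Similarly, for large $C$, the function $\gamma+C\,d(\cdot,D)$ equals $\gamma$ on $D$ and is positive elsewhere. We can therefore restrict any instruction or random step to $D$ at no cost.

In particular, a subprogram that does not use the bits defining $D$ can be *run inside $D$*. When we do so, only one state of $D$ is reachable at the start, and the bits of the subprogram are zero in that state. States outside $D$ stay unchanged, and strictness is preserved.

### A.2 Three Deterministic Steps

A *field* is a set of bits that holds an integer in binary. Its value is an affine function of the state. Let $a$ be a field and let $R=(R_c)_{c\in[m]}$ be a register. Each of the following operations is one step.

- **Load$(a)$** sets $R_c$ if $a=c$, which is a subcube condition. If $R$ was zero, it becomes one-hot at position $a$.
- **Fix$(a)$** clears $R_c$ if $a=c$ and $\sum_{c'\ne c}R_{c'}>0$.
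- **Read$(a)$** assumes $a=0$ and $R\ne0$. It writes the position of the first one of $R$ into $a$ and clears $R$. To this end, it sets binary digit $d$ of $a$ if $\sum_c\sigma_{cd}2^{-c}R_c>0$. Here $\sigma_{cd}=1$ if digit $d$ of $c$ is one, and $\sigma_{cd}=-1$ otherwise. The first nonzero term determines the sign of this sum.

Suppose that $R=0$ and we apply Load$(a)$, a random step on $R$, and Fix$(a)$. The lead lies in $([m]\setminus\{a\})\cup\{\bot\}$. Afterwards, the first one of $R$ is at the lead, or at $a$ if the lead was $\bot$. This is a bijection from the possible leads to $[m]$. Hence **the position of the first one can be given any law on $[m]$**, regardless of the leftovers.

### A.3 A Slow Program

**Lemma 9.** *Every distribution $p$ on $\{0,1\}^k$ is generated by a strict program on $k$ bits with at most $2^{k+1}$ steps.*

*Proof.* For $f=1,\dots,k$, go through the strings $v$ whose first one is at position $f$, taking the unit vector $\delta_f$ last. A random step with the single source $0$ and the register $\{f\}$ moves mass $p(v)$ to the unoccupied state $\delta_f$. A deterministic step, restricted to $\delta_f$, sets the other ones of $v$. At the end, mass $p(0)$ remains at $0$. ∎

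## B Proof of Theorem 4

Fix $\eta\in(0,1)$, a step of the program and a positive function $h$ on $\{0,1\}^w$. If the program is not strict, assume $h\equiv1$. We construct an affine map $F=KA+B$ and a choice of leftovers with the following property: at every reachable $x$, the law proportional to $h(y)e^{y\cdot F(x)}$ is within total variation distance $2\eta$ of the transition of the step.

**The map $A$.** By subtracting small positive constants, we may assume that no condition $\theta$ vanishes on the cube. For a sufficiently large $C$, define
$$A_i(x)=\begin{cases}
Cx_i+\theta(x)&\text{if bit $i$ is set when }\theta(x)>0,\\
-C(1-x_i)-\theta(x)&\text{if bit $i$ is cleared when }\theta(x)>0,\\
Cx_i-\gamma(x)&\text{if bit $i$ lies in the register of a random step},\\
x_i-\frac12&\text{otherwise.}
\end{cases}$$
At a reachable state $x$, we have $A_i(x)=0$ exactly when $x$ is a source and $i\in J(x)$. In all other cases, $A_i(x)$ is positive if the new value of bit $i$ is 1 and negative if it is 0.

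If $x$ is not a source, its prescribed successor is thus the unique maximizer of $y\cdot A(x)$. If $x$ is a source, the maximizers form the subcube $D_x$ of strings that agree with $x$ outside $J(x)$.

**The map $B$.** For a deterministic step, take $B=0$. For a random step, fix a source $x$, and let $i_1,\dots,i_s$ be the elements of $J(x)$ in order. Let $\pi'$ be the mixture of $\pi_x$ with the uniform law on the leads, with weights $1-\eta$ and $\eta$. For positive numbers $\tau_1,\dots,\tau_s$, give $y\in D_x$ the weight
$$h(y)\prod_{r=1}^s\tau_r^{\,y_{i_r}}.\tag{4}$$
The lead $\bot$ has weight $h(x)$. The lead $i_r$ has total weight $\tau_rH_r$, where
$$H_r=\sum_{y\in D_x\text{ with lead }i_r}h(y)\prod_{r'>r}\tau_{r'}^{\,y_{i_{r'}}}>0.$$
Since $H_r$ involves only $\tau_{r+1},\dots,\tau_s$, we can define
$$\tau_r=\frac{h(x)\,\pi'(i_r)}{H_r\,\pi'(\bot)}\qquad\text{for }r=s,s-1,\dots,1.\tag{5}$$
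The normalization $Q_x$ of (4) then has lead law $\pi'$.

The numbers (5) depend only on the type $j$ of $x$. Indeed, either the type determines $x$, or $h\equiv1$ and they depend only on $(J(x),\pi_x)$. Put $\mu_{i_r,j}=\ln\tau_r$, put $\mu_{ij}=0$ for all other bits $i$, and let
$$B_i(x)=\sum_j\mu_{ij}\,e_j(x).$$
This map is affine. For each source $x$, the restriction of $h(y)e^{y\cdot B(x)}$ to $D_x$ is (4).

**The limit.** As $K\to\infty$, the law proportional to $h(y)e^{y\cdot(KA(x)+B(x))}$ converges to $Q_x$ at each source, and to the prescribed successor at every other reachable state. Choose $K$ so that all these finitely many distances are at most $\eta$. Give the leftovers their conditional laws under $Q_x$. The transition of the step is then within $\eta$ of $Q_x$, which proves the claimed property.

**Assembling the network.** Let $L=T+1$, and choose the parameters in reverse order.

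1. Take $F_L(x)_i=K(x_i-\frac12)$ with $K$ so large that the visible layer copies the first $n$ bits with probability at least $1-\eta$.
2. For $t=T,\dots,1$, the function $h_t$ is already determined. Choose $F_t$ by applying the construction above to step $t$ and $h=h_t$.
3. Now $h_0$ is determined. Make the entries of $\beta$ so negative that $X^0=0$ with probability at least $1-\eta$.

No choice changes a transition in (1) that was fixed before it. For the directed models, $h_t\equiv1$ for $t\ge1$, so strictness is not needed.

Couple the network with the program, using the chosen leftovers. As long as the two agree, the current state is reachable, and they separate at the next step with probability at most $2\eta$. The visible law is therefore within $(2T+2)\eta$ of $p$. Let $\eta\to0$. ∎

## C Proof of Proposition 5

Put $\ell=\lceil\log u\rceil$. For $u\ge64$ we have $m\ge u/3$, and so $m\ge22$. Define
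$$b=\min\{k,\lfloor3\log m\rfloor\},\qquad \bar a=\lceil2^b/m^2\rceil\le m.$$
Among the work bits, choose a field $O$ that consists of $b$ output bits. Also choose an *active bit*, three fields $a_2,a_1,a_0$ of $\ell$ bits each, and a register $R$ of $m$ bits, all disjoint from each other and from $O$. They may use output bits outside $O$. There is enough room because $b+1+3\ell+m\le u$.

Partition $\{0,1\}^k$ into $2^{k-b}$ blocks according to the output bits outside $O$. We process the blocks one at a time and skip those of mass zero. Between blocks, we maintain the following invariant: every string $v$ of an earlier block is stored with flag 1 and probability $q(v)$, and all remaining mass is at $0$.

Fix a block. Let $z\in[2^b]$ be the value of $O$ under $q$ conditioned on this block, and write
$$z=z_2m^2+z_1m+z_0,\qquad z_2\in[\bar a],\quad z_1,z_0\in[m].$$
Call a state *active* if its flag is 0 and its active bit is 1. All steps below except the first are restricted to this subcube.

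**1. Activate (1 step).** A random step with the single source $0$ sets the active bit. Its probability is the mass of the block divided by the mass currently at $0$.

**2. Draw the first digit (2 steps).** There is now a single reachable active state, and $R=0$ in it. Apply a random step on $R$ whose lead has the law of $z_2$. Then apply Read$(a_2)$.

**3. Draw the second digit (4 steps).** Apply Load$(a_2)$, a random step on $R$, Fix$(a_2)$ and Read$(a_1)$. There is one source for each possible value of $a_2$. With the functions $e_c=R_c$, these sources have different types. By Appendix A.2, we can give $a_1$ the law of $z_1$ conditional on $z_2=a_2$. Read erases the leftovers, so a reachable active state is now determined by $(a_2,a_1)$.

**4. Draw the third digit ($\bar a+3$ steps).** Apply Load$(a_1)$. For each $\alpha\in[\bar a]$, apply one random step on $R$, further restricted to $a_2=\alpha$. After all these steps, apply Fix$(a_1)$ and Read$(a_0)$ once.

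An active sample is a source in exactly one of the random steps and is unchanged by the others. The sources of step $\alpha$ thus still have a one-hot register, and there is one for each possible value of $a_1$. They again have different types. We can therefore give $a_0$ the law of $z_0$ conditional on $(z_2,z_1)=(a_2,a_1)$.

**5. Convert to binary (8 steps).** On the active states, the affine function $Z=a_2m^2+a_1m+a_0$ now has the law of $z$. Let $s=\lfloor\log m\rfloor\ge4$. Then $b<3(s+1)\le4s$, so $Z$ has at most four digits in base $2^s$. For $r=3,2,1,0$, perform two steps:

- For each $c\in[2^s]$, set $R_c$ if $Z-O<(c+1)2^{sr}$.
- Read the position of the first one of $R$ into the binary digits $sr,\dots,sr+s-1$ of $O$.

By induction, $0\le Z-O<2^{s(r+1)}$ before round $r$, and the position read is $\lfloor(Z-O)/2^{sr}\rfloor$. Binary digits of index at least $b$ are zero and are omitted. At the end, $O=Z$.

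**6. Store the block (1 step).** Set the flag, give the output bits outside $O$ the values that define the block, and clear all work bits that are not output bits. Each affected bit is assigned a constant, so it needs one instruction. The restriction to active states is evaluated before the update. This restores the invariant.

The program is strict and uses $\bar a+19\le2^b/m^2+20$ steps per block. Either $b=k$ or $2^b>m^3/2$, so there are at most $1+2^{k+1}/m^3$ blocks. The total number of steps is at most
$$\frac{2^k}{m^2}+20\Big(1+\frac{2^{k+1}}{m^3}\Big),$$
which is (3). ∎

## D Proof of Proposition 6

If $w\le64$, Lemma 9 gives a program of bounded length. If $w\ge65$ and $w>n$, apply Proposition 5 with $u=w-1$, $k=n$ and $q=p$. The claim follows because $m=w-O(\log w)$ and $m\ge u/3$.

Now let $w=n\ge65$. We run stages $k=n-1,n-2,\dots,64$. Let $D_k$ be the subcube in which the first $n-k-1$ bits vanish. At the start of stage $k$, every $v\notin D_k$ has its final probability $p(v)$, and mass $p(D_k)$ is at $0$. This holds initially. If $p(D_k)=0$, we are done.

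Otherwise, run Proposition 5 inside $D_k$. Use bit $n-k$ as the flag and the last $k$ bits as both work and output bits, with
$$q(v)=p(0^{n-k-1}1v)/p(D_k).$$
This establishes the invariant for the next stage. After stage 64, finish by running Lemma 9 inside the remaining subcube, which takes a bounded number of steps.

By (3), stage $k$ takes at most $\big(1+O(\frac{\log k}k)\big)2^k/k^2+20$ steps. The stages with $k\ge n-3\log n$ together take at most $\big(1+O(\frac{\log n}n)\big)2^n/n^2$ steps. All others take $O(2^n/n^3)$ steps. ∎

## E Proof of Theorem 7

The upper bound follows from Theorem 4 and Proposition 6. The lower bound follows from (2), whose right-hand side is at least $(1-1/w)2^n/w^2-1$.

For exact representation, note that the programs of Proposition 6 have the same instructions and reachable states for all strictly positive $p$. Only the laws $\pi_x$ vary. They are conditional probabilities under $p$, so they depend continuously on $p$.

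Let $p^*$ be strictly positive. Within the affine hull of the simplex, take a closed Euclidean ball $\mathcal B$ of radius $\rho>0$ around $p^*$ that contains only strictly positive distributions. Perform the construction of Appendix B for all $p\in\mathcal B$ simultaneously.

Suppose that $F_{t+1},\dots,F_L$ depend continuously on $p$. Then so do $h_t$ and the numbers (5). By compactness, these are bounded above and away from zero on $\mathcal B$. A single value of $K$ therefore works in layer $t$ for all $p\in\mathcal B$, and $F_t$ is continuous in $p$. In the same way, $\beta$ can be chosen independently of $p$.

For small $\eta$, the resulting visible law $\Psi(p)$ is thus continuous and satisfies $\|\Psi(p)-p\|_2\le\rho$ on $\mathcal B$. The map
$$p\mapsto p^*+p-\Psi(p)$$
sends $\mathcal B$ to itself. By Brouwer's theorem it has a fixed point, at which $\Psi(p)=p^*$. ∎

## F Proof of Theorem 8

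Write $\lambda=\log(1/\varepsilon)\ge3$.

### F.1 Lower Bound

We use two standard results.

- A family of $M$ real polynomials of degree at most $\delta$ in $P$ variables, with $M\ge P\ge2$, has at most $(50\delta M/P)^P$ sign patterns in $\{-,0,+\}^M$ (Matoušek, 2002, Theorem 6.2.1).
- A $d$-dimensional convex body $\Delta$ satisfies $\operatorname{vol}(\Delta-\Delta)\le4^d\operatorname{vol}(\Delta)$ (Rogers and Shephard, 1957).

Let $N=2^n$, and suppose that depth $L$ attains error $\varepsilon$. We may assume $L\le N$, since otherwise the bound holds. The number of parameters is $P\le3Ln^2$.

Take the exponentials of the parameters as variables. Each $e^{F_t(x)_i}$ is a monomial of degree at most $n+1$. For an SBN, all visible probabilities have the common positive denominator
$$\prod_i(1+e^{\beta_i})\prod_{t,x,i}\big(1+e^{F_t(x)_i}\big).$$
For a DBN, the factors of the first two layers are replaced by their partition function. For a DBM, the denominator is the partition function of the whole network. In all cases, the numerators and the denominator have degree at most $\delta=(L+1)N(n+1)^2=2^{O(n)}$.

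For a visible law $p$, consider the signs of
$$p(v)-r\varepsilon/N,\qquad v\in\{0,1\}^n,\quad r=1,\dots,\lceil N/\varepsilon\rceil.$$
After clearing the denominator, these are the signs of $M=N\lceil N/\varepsilon\rceil\ge P$ polynomials. There are therefore at most $2^{O(P(n+\lambda))}$ patterns.

Two visible laws with the same pattern are within total variation distance $\varepsilon/2$. Choosing one law for each pattern thus gives a cover of the probability simplex $\Delta$ by total variation balls of radius $3\varepsilon/2$. Each ball lies in a translate of $\frac{3\varepsilon}2(\Delta-\Delta)$. Comparing volumes shows that there are at least $(6\varepsilon)^{-(N-1)}$ balls. Hence
$$(N-1)\log\frac1{6\varepsilon}\le O\big(P(n+\lambda)\big).$$
Since $\varepsilon\le1/8$, the left-hand side is $\Omega(N\lambda)$. It follows that
$$L=\Omega\Big(\frac{2^n}{n^2}\cdot\frac{\lambda}{n+\lambda}\Big),$$
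which is the lower bound for all three models. ∎

### F.2 Upper Bound

We first prove an approximate version of Proposition 5.

**Lemma 10.** *Let $k\ge256$ and $3\le\lambda\le k/64$, and let $q$ be a nonnegative vector on $\{0,1\}^k$ of mass at most one. There is a nonnegative vector $\tilde q$ of the same mass, with $\|\tilde q-q\|_1\le\varepsilon\|q\|_1$, and a program on one flag bit and $k$ work bits with the following properties. It has $O(\lambda2^k/k^3)$ steps, ends at $(1,v)$ with probability $\tilde q(v)$, and otherwise ends at $0$.*

*Proof.* Let $b=\lfloor k/4\rfloor$. Choose powers of two $m$ and $G$ with
$$\frac k{32}<m\le\frac k{16},\qquad\frac k{64\lambda}<G\le\frac k{32\lambda}.$$
Split each string into a *prefix*, a *key* $\kappa$ of $b$ bits, and an *item* of $\log G$ bits.

The codebook consists of all distributions on $[G]$ whose entries are multiples of $1/Q$, where $Q=\lceil G/\varepsilon\rceil$. Rounding entries up or down shows that every distribution on $[G]$ is within $\ell_1$ distance $G/Q\le\varepsilon$ of a codeword. The number of codewords is
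$$V\le\binom{Q+G}G\le(4/\varepsilon)^G\le2^{2\lambda G}\le2^{k/16}.$$
Define $\tilde q$ by keeping the mass of every pair of prefix and key, and replacing the conditional law of the item by a nearest codeword. It has the required mass and error.

Apart from the key and item fields, reserve an active bit, an auxiliary flag, registers $E,U,U'$ of $m$ bits each, and a register $R$ of $G$ bits. These fit because $b+\log G+2+3m+G\le k$. For each prefix of positive mass, activate its mass as in Appendix C. Then perform the following steps on the active states.

**1. Draw the key.** Run Proposition 5 inside the active subcube, with the auxiliary flag and the $b\ge64$ key bits. This gives $\kappa$ its conditional law in $O(2^b/k^2)$ steps. Let $j\in[m]$ be the value of the first $\log m$ bits of $\kappa$. Load $j$ into $E$.

**2. Draw the item.** For each $j$, partition its $2^b/m$ keys into lists of at most $m$ keys that share a codeword. At most $2^b/m^2+V$ lists are needed. We proceed in rounds, each of which treats one list for every $j$. If the lists for some $j$ are exhausted, we use an empty list with an arbitrary codeword.

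Pad the current lists with the value $-1$, and write them as integers $(\kappa_{cj})_{c\in[m]}$. A round consists of three steps.

- For each $c\in[m]$, set $U_c$ if $\kappa\ge\sum_j\kappa_{cj}E_j$, and set $U'_c$ if $\kappa\le\sum_j\kappa_{cj}E_j$. These are affine conditions on integers. The registers $U,U'$ now contain $m+1$ ones in total if $\kappa$ is in its current list, and $m$ ones otherwise.
- Apply a random step on $R$ with $\gamma=m+1-\sum_c(U_c+U'_c)$ and $e_j=E_j$. The lead law for type $j$ is the codeword of its current list.
- Clear $U$ and $U'$.

Every key lies in exactly one list. Hence $R=0$ at every source, and $(J(x),\pi_x)$ depends only on the type, as Definition 3 requires. After the last round, the first one of $R$ has the correct conditional law for every key.

**3. Store the result.** Read $R$ into the item field. In one further step, set the flag and overwrite all work bits outside the key and item with the prefix.

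Each prefix takes $O(2^b/k^2+V)=O(2^b/k^2)$ steps. There are $2^{k-b}/G$ prefixes, so the total is $O(2^k/(Gk^2))=O(\lambda2^k/k^3)$. ∎

We now finish the proof of Theorem 8. If $n<512$ or $\lambda>n/128$, the upper bound follows from Theorem 7.

Otherwise, run the stages of Appendix D for $k=n-1,\dots,\lceil n/2\rceil$, with Lemma 10 in place of Proposition 5. Finish with Lemma 9 inside the remaining subcube. The number of steps is
$$O\Big(\sum_{k=\lceil n/2\rceil}^{n-1}\frac{\lambda2^k}{k^3}+2^{n/2}\Big)=O\Big(\frac{\lambda2^n}{n^3}\Big).$$
Each stage moves exactly the correct total mass, and its $\ell_1$ error is at most $\varepsilon$ times that mass. The generated law is therefore within total variation distance $\varepsilon/2$ of the target. By Theorem 4, an SBN or DBN of depth $O(\lambda2^n/n^3)$ approximates this law to within a further $\varepsilon/2$. ∎
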